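# On the Representation and Approximation of the Efficient Outcomes for More Than Two Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two criteria, Helbig showed that the efficient outcomes are connected exactly when a certain scalarization parametrizes them, and he derived an a priori error estimate. We determine what replaces connectedness for $d$ criteria and a compact outcome set. The scalarization has the corresponding property for all subproblems if and only if certain homology groups of subsets of their efficient outcomes vanish. We call such problems hole-free. In the absence of ties, one group per subproblem suffices, and this characterizes the unique solvability of all scalar problems in outcome space. For hole-free problems with outcomes in a fixed cube, which satisfy an $(\varepsilon,\delta)$-continuity condition along the proper subproblems, $O(\varepsilon^{-(d-1)}+\delta^{-(d-2)})$ scalar problems give accuracy $d\varepsilon$. No deterministic adaptive use of the scalarization achieves a better order. For $d\ge3$, neither hole-freeness nor the continuity condition can be dropped.

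**Key words.** Vector optimization, scalarization, topology of the efficient outcomes, Pareto reducibility, approximation with prescribed accuracy.

## 1. Motivation and Formulation of the Problem

Let $d\ge2$ and $D:=\{1,\dots,d\}$, and consider the minimization of $f=(f_1,\dots,f_d)$ on a set $Z$. Throughout we assume that

$$Y:=f(Z)\ \text{ is non-empty and compact.}$$

The relations $\le$ and $<$ between vectors are meant in every component, $\|\cdot\|$ is the maximum norm, and $q$ is the vector of ones of the appropriate length.

For $\emptyset\ne I\subseteq D$, the *subproblem* $I$ retains only the criteria $f_k$, $k\in I$. We write $y_I:=(y_k)_{k\in I}$ and $I-k:=I\setminus\{k\}$. The set $N_I\subseteq\mathbb R^I$ of *efficient outcomes* of the subproblem consists of all $y_I$, $y\in Y$, for which $y'\in Y$ and $y'_I\le y_I$ imply $y'_I=y_I$. Put $N:=N_D$.

We use the scalarization of Pascoletti and Serafini [16],

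$$OP_I(p):\qquad \min_{y\in Y}\ \max_{k\in I}\,(y_k-p_k),\qquad p\in\mathbb R^I,\tag{1}$$

with minimal value $M_I(p)$. The index $I=D$ is omitted. Using another positive direction in place of $q$ amounts to rescaling the criteria.

For $d=2$, let $a$ and $b$ be the two lexicographic minima of $Y$. Helbig ([8] Theorem 3.2) proved that $N$ is connected iff, for every $p$ on the segment $co(a,b)$, the point $p+M(p)q$ is the only optimal outcome of $OP(p)$. He concluded that $O(1/\varepsilon)$ equidistant parameters yield efficient outcomes $y^1,\dots,y^m$ whose *accuracy*

$$\sup_{y\in N}\ \min_{i=1,\dots,m}\|y-y^i\|\tag{2}$$

is at most $\varepsilon$. Our question is: *which topological property plays the role of connectedness for more than two criteria, and how much of the estimate for (2) survives?*

The analogue of the open segment between $a$ and $b$ is the set of parameters at which no criterion can be dropped,

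$$P_I:=\{p\in\mathbb R^I\mid M_{I-k}(p)<M_I(p)\text{ for all }k\in I\}.$$

Here $M_\emptyset:=-\infty$, and superfluous components of $p$ are ignored. We call the problem *hole-free* iff

$$\text{for all } I \text{ and all } p\in P_I,\ \text{ every optimal outcome } y \text{ of } OP_I(p) \text{ satisfies } y_I=p+M_I(p)q.\tag{3}$$

For $\emptyset\neq J\subseteq I$ and $\eta>0$, let

$$N_{I,J}(\eta):=\{w\in N_I\mid M_J(w)>-\eta\}.$$

These are the efficient outcomes of subproblem $I$ which cannot be improved by $\eta$ in all criteria of $J$ at once. In particular, $N_{I,I}(\eta)=N_I$. Let $\tilde H$ denote reduced singular homology with integer coefficients. We prove in Theorem 3.2 that (3) holds iff

$$\tilde H_{|J|-2}\big(N_{I,J}(\eta)\big)=0\qquad\text{for all }J\subseteq I\subseteq D\text{ with }|J|\ge2\text{ and all }\eta>0.\tag{4}$$

No convexity or smoothness is assumed, and $N$ need not be closed. For $d=2$, (4) is Helbig's connectedness assumption. For $d=3$, it says that $H_1(N)=0$ and that, for each pair $J$, the sets $N_J$ and $N_{D,J}(\eta)$ are path connected. If the subproblems have no ties, only the conditions with $J=I$ are needed (Corollary 3.3).

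The estimate for (2) does not follow from topology alone when $d\ge3$. It suffices, however, to add a continuity condition along the proper subproblems. No bound on the trade-offs elsewhere in $N$ is required. Under this condition, Theorems 4.1 and 4.2 determine the necessary number of scalar problems up to a factor depending only on $d$.

Most earlier topological results lead from generalized convexity to topology. Schaible [19] proved connectedness for two strictly quasiconcave criteria, and Benoist [1] for any number. Benoist [2], [3] obtained contractibility of the efficient frontier, in [3] for the simply shaded sets studied also in [4]. The decomposition of weakly efficient points by subproblems is due to Lowe *et al.* [11] for convex problems, and Popovici [17] named it Pareto reducibility. Lemma 2.2 identifies (3) with this property of $Y+\mathbb R^d_+$. Thus the contractibility of $N$ under (3) is essentially known. We know of no converse for $d\ge3$, and the converse is our main point. Hamada [7] derives a face structure from the much stronger hypothesis that the efficient set of every subproblem is an embedded simplex.

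Concerning approximation, (2) is the coverage error of Sayın [18]. It is more demanding than approximate dominance, for which finite bounds hold without topological assumptions [15]. Eichfelder [5] discusses the difficulty of restricting the parameters for three or more criteria. The idea of building $N$ from the efficient outcomes of subproblems appears in Mueller-Gritschneder *et al.* [13] and Gebken *et al.* [6]. For unconstrained strongly convex problems, weighted sums give a Hölder continuous parametrization (Mizota *et al.* [12]). Our estimates need no convexity.

## 2. On the Scalarization Method

Put

$$A_I(p):=p+M_I(p)q,\qquad \Sigma_I:=\{z\in\mathbb R^I\mid M_I(z)=0\},\qquad B_I:=P_I\cap\Sigma_I,$$

and let $\operatorname{osc}(v):=\max_k v_k-\min_k v_k$.

LEMMA 2.1.

*(a) $M_I$ is continuous and non-increasing, $M_I(p+tq)=M_I(p)-t$, and $M_J\le M_I$ for $J\subseteq I$.*

*(b) $M_I(z)\le0$ iff $y_I\le z$ for some $y\in Y$, and $M_I(z)<0$ iff $y_I<z$ for some $y\in Y$. In particular, $N_I\subseteq\Sigma_I$, and $\Sigma$ is the boundary of $Y+\mathbb R^d_+$.*

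*(c) $A_I(p)\in\Sigma_I$, and $y\in Y$ is optimal for $OP_I(p)$ iff $y_I\le A_I(p)$. At least one optimal outcome lies in $N$.*

*(d) $\|A_I(p)-A_I(p')\|\le\operatorname{osc}(p-p')$.*

*Proof.* Parts (a)–(c) follow from (1) and compactness. An optimal outcome in $N$ is obtained by minimizing $\sum_k y_k$ over all optimal outcomes. For (d), note that of two points of $\Sigma_I$ neither is smaller than the other in every component. Hence $v:=A_I(p)-A_I(p')$ satisfies $\min_k v_k\le0\le\max_k v_k$, and so $\|v\|\le\operatorname{osc}(v)=\operatorname{osc}(p-p')$. □

Observe that $B_I=A_I(P_I)$ is open in $\Sigma_I$. It consists of all $z\in\Sigma_I$ with $M_{I-k}(z)<0$ for every $k\in I$.

LEMMA 2.2. *The following are equivalent:*

*(a) The problem is hole-free.*

*(b) $B_I\subseteq N_I$ for every $I$.*

*(c) For each $z\in\Sigma$ there is a non-empty $J\subseteq D$ with $z_J\in N_J$.*

*If they hold and $z\in\Sigma_I$, then $z_J\in N_J$ for some $J\subseteq I$, and this $J$ contains every $k\in I$ with $M_{I-k}(z)<0$.*

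*Proof.* The equivalence of (a) and (b) is Lemma 2.1(c).

Assume (b) and let $z\in\Sigma_I$. Choose a minimal $J\subseteq I$ with $M_J(z)=0$. Then $z_J\in B_J\subseteq N_J$. If $k\in I\setminus J$, then $M_{I-k}(z)\ge M_J(z)=0$. This proves (c) and the last assertion.

Assume (c) and let $z\in B_I$. Extend $z$ to $\mathbb R^d$ by components exceeding all components of points of $Y$. The extension lies in $\Sigma$, so $z_J\in N_J$ for some $J$, and necessarily $J\subseteq I$. Since $M_J(z)=0$ and $z\in B_I$, we have $J=I$. □

REMARK. Let $Z$ be convex and compact, and let the $f_k$ be continuous and semistrictly quasiconvex. The latter means that $f_k(x')<f_k(x)$ implies $f_k(x+t(x'-x))<f_k(x)$ for $0<t<1$. Then the problem is hole-free. Indeed, suppose that $z\in B_I$, $f_I(x)\le z$ and $f_k(x)<z_k$ for some $k\in I$. Choose $x'$ with $f_j(x')<z_j$ for all $j\in I-k$. Then $f_I(x+t(x'-x))<z$ for small $t>0$, which contradicts $M_I(z)=0$.

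The next lemma uses a coordinatewise iteration of the kind employed by Benoist [2], [3]. We give the proof because we need the inequality $r(z)\le z$ as well as continuity.

LEMMA 2.3. *Let the problem be hole-free and let $\Omega:=\{z\in\mathbb R^d\mid M(z)<0\}$. There is a continuous map $r:\Omega\to N$ with $r(z)\le z$.*

*Proof.* For $w\in\mathbb R^{D-k}$ with $M_{D-k}(w)<0$, put

$$\varphi_k(w):=\min\{y_k\mid y\in Y,\ y_{D-k}\le w\}.$$

This function is non-increasing and, by compactness, lower semicontinuous. Write $(w,t)$ for the vector with $k$-th component $t$ and remaining components $w$. We claim that

$$(w,t)\in\Omega\iff t>\varphi_k(w).\tag{5}$$

The implication "$\Rightarrow$" is clear. Let $t>\varphi_k(w)$, and let $y$ attain the minimum. Then $y\le z:=(w,t)$ and $y_k<z_k$. If $M(z)=0$, Lemma 2.2 gives $J\ni k$ with $z_J\in N_J$, which is impossible. Hence (5) holds. Since $\Omega$ is open, (5) shows that $\varphi_k$ is also upper semicontinuous.

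For $z\in\Omega$, let $\gamma_k(z):=z_k-\varphi_k(z_{D-k})>0$, and let $T_k(z)$ arise from $z$ by decreasing $z_k$ by $\gamma_k(z)/2$. By (5), $T_k$ maps $\Omega$ continuously into itself. It halves $\gamma_k$ and increases no $\gamma_j$.

Put $z^n:=(T_d\circ\dots\circ T_1)^n(z)$. If $u\in Y+\mathbb R^d_+$ and $u\le z^n$, then $u_k\ge\varphi_k(z^n_{D-k})$, and therefore

$$0\le z^n_k-u_k\le 2^{-n}\gamma_k(z),\qquad k\in D.\tag{6}$$

Taking $u=z^m$ with $m\ge n$, we see that $z^n$ converges locally uniformly in $z$. The limit $r(z)$ is thus continuous, satisfies $r(z)\le z$, and lies in the closed set $Y+\mathbb R^d_+$. By (6), every $y\in Y$ with $y\le r(z)$ equals $r(z)$. Hence $r(z)\in N$. □

## 3. Parametric Representation of the Efficient Outcomes

The passage from topology to scalarization rests on the following lemma. Its proof is a homological form of the argument of Knaster, Kuratowski and Mazurkiewicz [10]; compare Horvath [9] for versions with contractible sets.

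Let $\Delta$ be the standard simplex in $\mathbb R^d$, and let $\Delta_J$ be its face spanned by the unit vectors $e_j$, $j\in J$.

LEMMA 3.1. *Let $|I|\ge2$ and $z\in\Sigma_I$. Suppose that non-empty sets $V_J\subseteq N_I$, $\emptyset\ne J\subseteq I$, satisfy*

*(a) $V_J\subseteq V_{J'}$ for $J\subseteq J'$;*

*(b) $\tilde H_{|J|-2}(V_J)=0$ for $|J|\ge2$;*

*(c) $M_J(w)>M_J(z)$ for all $J\ne I$ and $w\in V_J$.*

*Then $z\in N_I$.*

*Proof.* Assume that $z\notin N_I$. For $w\in N_I$, consider the numbers $\max\{z_k-w_k,0\}$, $k\in I$. They are not all positive, since $M_I(z)=0$. Nor are they all zero. Otherwise $y_I\le z\le w$ for some $y\in Y$, and the efficiency of $w$ would give $z=w\in N_I$. Dividing these numbers by their sum, we obtain a continuous map

$$g:N_I\to\partial\Delta_I .$$

For $\emptyset\neq J\subsetneq I$, put

$$O_J:=\{x\in\partial\Delta_I\mid x_j>0\text{ for some }j\in J\}.$$

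These sets increase with $J$. Shrinking the components outside $J$ to zero and normalizing deforms $O_J$ onto $\Delta_J$, so $O_J$ is contractible. If $w\in V_J$, then $w_J\ge z_J$ is excluded by (c) and the monotonicity of $M_J$. Hence

$$g(V_J)\subseteq O_J .\tag{7}$$

Next we choose singular chains $c_J$ of dimension $|J|-1$ in $V_J$. For a singleton $J$, take any point of $V_J$. For $J=\{j_0<\dots<j_s\}$ with $s\ge1$, the chain $\sum_i(-1)^ic_{J-j_i}$ is, inductively, a reduced cycle. It lies in $V_J$ by (a), and by (b) it is the boundary of some chain $c_J$ in $V_J$.

We now have two augmentation preserving chain maps from the oriented simplicial chains of $\partial\Delta_I$ to its singular chains. One sends the face $J$ to $g_\#c_J$, and the other sends it to the affine singular simplex $\Delta_J$. By (7), both images lie in $O_J$. Since the $O_J$ are acyclic and increase with $J$, the two maps are chain homotopic by the acyclic carrier theorem ([14] §13).

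Consequently, $g_\#\partial c_I$ represents a generator of $\tilde H_{|I|-2}(\partial\Delta_I)\cong\mathbb Z$. But it is the boundary of the chain $g_\#c_I$ in $\partial\Delta_I$, a contradiction. □

THEOREM 3.2. *For a non-empty compact outcome set, the following are equivalent:*

*(a) The problem is hole-free.*

*(b) $N_{I,J}(\eta)$ is contractible for all $\emptyset\ne J\subseteq I\subseteq D$ and all $\eta>0$.*

*(c) There are arbitrarily small $\eta>0$ such that $\tilde H_{|J|-2}(N_{I,J}(\eta))=0$ for all $J\subseteq I\subseteq D$ with $|J|\ge2$.*

*In particular, (3) and (4) are equivalent.*

*Proof.* "(a)⇒(b):" The case $|I|=1$ is trivial, and subproblems of a hole-free problem are hole-free. Thus we may assume $I=D$. Put

$$V:=N_{D,J}(\eta),\qquad W:=\{z\in\Omega\mid M_J(z)>-\eta\}.$$

The map $r$ of Lemma 2.3 sends $W$ into $V$, because $r(z)\le z$. For $y\in V$, let $\tau(y):=(M_J(y)+\eta)/2>0$. Then $y+s\tau(y)q\in W$ for $0<s\le1$. Define $H:V\times[0,1]\to V$ by

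$$H(y,0):=y,\qquad H(y,s):=r\big(y+s\tau(y)q\big)\quad\text{for }s>0 .$$

If $(y^n,s_n)\to(y,0)$ with $y\in V$, then every cluster point of $H(y^n,s_n)$ lies in $Y$ and is $\le y$. It therefore equals $y$, and $H$ is continuous. Thus the identity of $V$ is homotopic to a map which factors through $W$. It remains to contract $W$.

Let $L$ exceed all components of points of $Y$. Move each component $z_k$, $k\notin J$, linearly first to $\max\{z_k,L\}$ and then to $L$. This does not change $M_J(z)$. During the first move $M(z)$ does not increase. During the second, $M(z)<0$ is equivalent to $M_J(z)<0$. Hence $W$ is deformed within itself into a copy of

$$\{w\in\mathbb R^J\mid-\eta<M_J(w)<0\}.$$

By Lemma 2.1(a), this set is homeomorphic to $\mathbb R^{|J|-1}\times(-\eta,0)$, which is contractible.

"(b)⇒(c):" This is obvious.

"(c)⇒(a):" Let $z\in B_I$. For $|I|=1$ we have $z\in N_I$ trivially, so let $|I|\ge2$. Choose $\eta$ as in (c) with $M_{I-k}(z)\le-\eta$ for all $k\in I$, and put $V_J:=N_{I,J}(\eta)$.

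These sets increase with $J$. They are non-empty, since $V_{\{j\}}$ contains a point of $N_I$ with minimal $j$-th component. For $J\ne I$ and $w\in V_J$ we have $M_J(w)>-\eta\ge M_J(z)$. Lemma 3.1 gives $z\in N_I$, and Lemma 2.2 completes the proof. □

For $d=2$, the set $\Sigma\setminus B_D$ consists of the rays $a+\mathbb R_+e_2$ and $b+\mathbb R_+e_1$. Hence $P_D$ is, modulo $q$, the open segment between $a$ and $b$. By Lemma 2.1(d), the map $y\mapsto y_1-y_2$ embeds $N$ into $\mathbb R$, so $\tilde H_0(N)=0$ means that $N$ is connected. Theorem 3.2 thus reduces to Helbig's equivalence.

Now let $F_I:=\{y\in Y\mid y_I\in N_I\}$. We say that the problem has *no ties* iff the projection $F_I\to N_I$ is injective for every $I$.

COROLLARY 3.3. *The following are equivalent:*

*(a) For every $p\in\mathbb R^d$, the problem $OP(p)$ has exactly one optimal outcome.*

*(b) The problem has no ties, and $\tilde H_{|I|-2}(N_I)=0$ for all $I$ with $|I|\ge2$.*

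*In this case the problem is hole-free, each $N_I$ is a retract of $\mathbb R^I$, and*

$$\{y\in Y\mid M_I(y)=0\}=F_I\subseteq N .\tag{8}$$

*Proof.* "(a)⇒(b):" $OP_I(p)$ coincides with $OP(p')$ if $p'_I=p$ and the other components of $p'$ are large enough. Hence $OP_I(p)$ has exactly one optimal outcome $y^I(p)$. By uniqueness it lies in $F_I$, and by compactness it depends continuously on $p$. For $w\in N_I$, all outcomes with $y_I=w$ are optimal for $OP_I(w)$. Thus there are no ties, and $p\mapsto(y^I(p))_I$ retracts $\mathbb R^I$ onto $N_I$. In particular, $N_I$ is contractible.

"(b)⇒(a):" Let $\lambda_J:N_J\to F_J$ be the inverse of the projection. It is continuous: if $w^n\to w$ in $N_J$, every cluster point of $\lambda_J(w^n)$ is an outcome with $J$-part $w$, hence equals $\lambda_J(w)$.

Moreover, $F_J\subseteq F_I$ for $J\subseteq I$. Indeed, if $y\in F_J$, $y'\in Y$ and $y'_I\le y_I$, then $y'_J=y_J$, and so $y'=y$.

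It follows that the sets $V_J:=\{y_I\mid y\in F_J\}$ lie in $N_I$, increase with $J$, and are homeomorphic to $N_J$. Since $M_J=0$ on $V_J$, Lemma 3.1 applies to each $z\in B_I$, $|I|\ge2$. Hence the problem is hole-free.

Given $p$, put $z:=A(p)$ and choose $J$ with $z_J\in N_J$ by Lemma 2.2. Every optimal outcome $y$ satisfies $y_J\le z_J$, so $y=\lambda_J(z_J)$. This proves (a).

Finally, if $y\in Y$ and $M_I(y)=0$, then Lemma 2.2 gives $y\in F_J\subseteq F_I$ for some $J\subseteq I$. The other inclusions in (8) are clear. □

None of the $2^d-d-1$ homological conditions in (b) can be omitted (Example 5.1).

## 4. Approximation of the Efficient Outcomes

We normalize the problem so that $Y\subseteq[-1,1]^d$. Put

$$G_I:=\{y\in\operatorname{cl}N\mid M_I(y)=0\}.$$

Thus $G_D=\operatorname{cl}N$, and $G_I$ is the part of it which is weakly efficient for subproblem $I$. For $0<\delta\le\varepsilon$, consider the condition

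$$y,y'\in G_I,\quad\|y_I-y'_I\|\le\delta\quad\Longrightarrow\quad\|y-y'\|\le\varepsilon\qquad\text{for all }\emptyset\ne I\subsetneq D.\tag{9}$$

Let $\mathcal C(\varepsilon,\delta)$ be the class of hole-free problems with $Y\subseteq[-1,1]^d$ which satisfy (9).

For $d=2$ condition (9) is void, since $G_{\{1\}}=\{a\}$ and $G_{\{2\}}=\{b\}$. In the situation of Corollary 3.3, the projection is injective on the compact set $G_I=F_I$, so every $\varepsilon$ admits some $\delta$. In general, (9) excludes ties of diameter greater than $\varepsilon$ in $G_I$.

For $h>0$, define the grid

$$Q_I(h):=\{p\in\mathbb R^I\mid p_k\in h\mathbb Z\cap[0,2]\text{ for all }k\in I,\ \min_kp_k=0\}.$$

It has at most $|I|(1+2/h)^{|I|-1}$ points. For each $y\in Y$, rounding $y_I-(\min_{k\in I}y_k)q$ downwards gives a point $p\in Q_I(h)$ with $\operatorname{osc}(y_I-p)\le h$.

ALGORITHM FOR PRESCRIBED ACCURACY

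(*Step 1*) Put $h_D:=\varepsilon$ and $h_I:=\delta$ for $\emptyset\ne I\subsetneq D$.

(*Step 2*) For each non-empty $I\subseteq D$ and each $p\in Q_I(h_I)$, compute an optimal outcome of $OP_I(p)$ which lies in $N$.

(*Step 3*) Return all computed outcomes. STOP.

Each problem in Step 2 equals $OP(p')$ with $p'_I=p$ and $p'_k=2$ for $k\notin I$. The choice of an efficient optimal outcome, as in Lemma 2.1(c), is counted as part of solving it.

THEOREM 4.1. *For each problem in $\mathcal C(\varepsilon,\delta)$, the algorithm achieves accuracy $d\varepsilon$ in (2). The number of scalar problems solved is at most*

$$d\,(1+2/\varepsilon)^{d-1}+d\,2^{d-1}(1+2/\delta)^{d-2}.$$

*Proof.* The count follows from $\sum_I|I|=d\,2^{d-1}$. We show by induction on $|I|$ that each $y\in G_I$ is within $|I|\varepsilon$ of a computed outcome. Note that for every $I$, including $I=D$,

$$y,y'\in G_I,\quad\|y_I-y'_I\|\le h_I\quad\Longrightarrow\quad\|y-y'\|\le\varepsilon.\tag{10}$$

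For $I=\{k\}$, the computed outcome lies in $G_I$ and has the same $k$-th component as $y$. So (10) applies.

Let $|I|\ge2$. Choose $p\in Q_I(h_I)$ with $\operatorname{osc}(y_I-p)\le h_I$, and consider the path

$$z(t):=A_I\big((1-t)y_I+tp\big)\in\Sigma_I,\qquad0\le t\le1 .$$

Then $z(0)=y_I$, and $\|z(t)-y_I\|\le h_I$ by Lemma 2.1(d). There are three cases.

If $z(0)\notin B_I$, then $y\in G_{I-k}$ for some $k$, and the induction hypothesis applies.

If $z(1)\in B_I$, then by (3) the outcome $v$ computed for $p$ satisfies $v_I=z(1)$. Hence $v\in G_I$, and $\|y-v\|\le\varepsilon$ by (10).

Otherwise there is a first $t^*>0$ with $z(t^*)\notin B_I$. For $t<t^*$ we have $z(t)\in N_I$, so by Lemma 2.1(c) there is $y(t)\in N$ with $y(t)_I=z(t)$. Let $y'$ be a cluster point of $y(t)$ as $t\uparrow t^*$. Then $y'\in\operatorname{cl}N$ and $y'_I=z(t^*)\in\Sigma_I\setminus B_I$. Thus $y'\in G_I\cap G_{I-k}$ for some $k$. By (10), $\|y-y'\|\le\varepsilon$, and we apply the induction hypothesis to $y'$. □

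The algorithm fixes all its parameters in advance. We next show that adaptivity does not improve the order.

By a *procedure* we mean a deterministic method which has access to the problem only in the following way. It chooses $p^j\in\mathbb R^d$ and $q^j>0$, possibly depending on earlier answers, and receives an efficient minimizer $v^j\in Y$ of

$$u_j(y):=\max_{k\in D}\,(y_k-p^j_k)/q^j_k .$$

After finitely many steps it returns some of the $v^j$. A guarantee of accuracy must hold whichever efficient minimizers are received.

THEOREM 4.2. *There are $c_d>0$ and $\varepsilon_d>0$ with the following property. Let $0<\delta\le\varepsilon\le\varepsilon_d$. A procedure which achieves accuracy $d\varepsilon$ on all of $\mathcal C(\varepsilon,\delta)$ solves, for some problem of this class, at least*

$$c_d\big(\varepsilon^{-(d-1)}+\delta^{-(d-2)}\big)$$

*scalar problems.*

*Proof.* Let $Y_0:=-\Delta$. Here $F_I=-\Delta_I$ for all $I$, so Corollary 3.3(b) holds and the problem is in $\mathcal C(\varepsilon,\delta)$. Condition (b) is invariant under rescaling of the criteria. Hence each $u_j$ has a unique minimizer on $Y_0$.

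Run the procedure on $Y_0$, and let $v^1,\dots,v^m$ be the answers. Since $N=Y_0$ is a $(d-1)$-dimensional simplex, a volume comparison bounds $m$ below by a positive multiple of $\varepsilon^{-(d-1)}$. This settles $d=2$, so let $d\ge3$.

Put $D':=D-d$ and $\kappa:=1/(2d)$, and regard $\Delta_{D'}$ as a subset of $\mathbb R^{d-1}$. For small $\varepsilon_d$, the set $\{w\in\Delta_{D'}\mid w\ge\kappa q\}$ contains at least $c'_d\,\delta^{-(d-2)}$ pairwise disjoint balls

$$K=\{w\in\Delta_{D'}\mid\|w-c\|\le4d\delta\},\qquad c\in\Delta_{D'},$$

where $c'_d>0$ depends only on $d$. We may also assume $2d\varepsilon_d\le1$.

Suppose that $m$ is smaller than the number of balls. Then for one ball $K$ no answer has the form $(-w,0)$ with $w\in K$. We attach a thin flap along this ball. Put

$$\beta(w):=\max\Big\{0,\ 2d\varepsilon-\frac{\varepsilon}{2\delta}\|w-c\|\Big\},$$

$$X:=\Delta\cup\{(w+\sigma sq,\,-s)\mid w\in K,\ 0\le s\le\beta(w)\},\qquad Y_1:=-X,$$

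where $0<\sigma<\min\{\kappa/d,\ \delta/(d\varepsilon)\}$. Then $Y_1$ is a compact subset of $[-1,1]^d$. We verify that it belongs to $\mathcal C(\varepsilon,\delta)$ by determining the sets $F_I$. In terms of $X$, the criteria are to be maximized.

*The case $I=D$.* The function

$$x\mapsto x_1+\dots+x_{d-1}+\max\{x_d,0\}+(d-1)\sigma\min\{x_d,0\}$$

is strictly increasing in each variable and equals $1$ on $X$. Hence $N=Y_1$. Shrinking $s$ to zero deforms $X$ onto $\Delta$, so $N$ is contractible.

*The case $I=D'$.* For $w\in\Delta_{D'}$, put $\psi(w):=(w+\sigma\beta(w)q,\,-\beta(w))$. Every point of $X$ not of this form is dominated, in the components $D'$, by some $\psi(w)$ with different $D'$-part.

If $w\ne w'$, then $w-w'$ has sum zero. So it has a component $\ge\|w-w'\|/d$ and a component $\le-\|w-w'\|/d$. On the other hand,

$$\sigma|\beta(w)-\beta(w')|\le\|w-w'\|/(2d).$$

Therefore $\psi(w)_{D'}$ and $\psi(w')_{D'}$ are incomparable, and their distance $t$ is at least $\|w-w'\|/2$. Thus $F_{D'}=-\psi(\Delta_{D'})$, there are no ties, and $N_{D'}$ is homeomorphic to $\Delta_{D'}$. Moreover,

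$$|\beta(w)-\beta(w')|\le\min\{2d\varepsilon,\ \varepsilon t/\delta\}.\tag{11}$$

*All other $I$.* Such an $I$ omits some $j<d$. A point $x$ of the flap satisfies

$$\sum_{k\in I}\max\{x_k,0\}\le1-\kappa+(d-1)\sigma<1 .$$

This sum is also less than $1$ on $\Delta\setminus\Delta_I$. So all these points are improved in every component of $I$ by a point of $\Delta_I$. Hence $F_I=-\Delta_I$.

By Corollary 3.3, the problem $Y_1$ is hole-free and $G_I=F_I$. Condition (9) follows from (11) for $I=D'$ and is trivial for the other $I$. Thus $Y_1$ belongs to $\mathcal C(\varepsilon,\delta)$.

For $w\in K$, $0\le s\le1$ and $j\le m$, monotonicity and uniqueness give

$$u_j(-w,s)\ge u_j(-w,0)>u_j(v^j).$$

By compactness, we can take $\sigma$ so small that $u_j(-w-\sigma sq,\,s)>u_j(v^j)$ for all these $w$, $s$ and $j$. Then each $v^j$ is also the unique minimizer of $u_j$ on $Y_1$, and the procedure behaves on $Y_1$ exactly as on $Y_0$.

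All returned outcomes have $y_d\le0$, whereas the efficient outcome $-\psi(c)$ has last component $2d\varepsilon$. Accuracy $d\varepsilon$ is therefore not achieved. This contradiction shows that $m\ge c'_d\,\delta^{-(d-2)}$. Combining the two lower bounds proves the theorem. □

Letting $\delta\to0$, we see that for $d\ge3$ and small $\varepsilon$ no number $m(\varepsilon)$ of scalar problems suffices for all hole-free problems, even without ties. For $d=2$ the term $\delta^{-(d-2)}$ is constant, in agreement with Helbig's estimate.

COROLLARY 4.3. *Let $0<\alpha\le1$ and $\Lambda\ge2d$ be fixed. Consider the hole-free problems with $Y\subseteq[-1,1]^d$ and*

$$\|y-y'\|\le\Lambda\|y_I-y'_I\|^\alpha\qquad\text{for all }\emptyset\ne I\subsetneq D\text{ and }y,y'\in G_I .\tag{12}$$

*The least number of scalar problems with which a procedure guarantees accuracy $\varepsilon$ on this class has, as $\varepsilon\to0$, the exact order*

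$$\varepsilon^{-\max\{d-1,\ (d-2)/\alpha\}}.$$

*Proof.* For the upper bound, apply Theorem 4.1 with $\delta=(\varepsilon/\Lambda)^{1/\alpha}$. For the lower bound, take $\delta=\varepsilon^{1/\alpha}$ in the proof of Theorem 4.2. The right hand side of (11) is then at most $2d\,t^\alpha$, so $Y_0$ and $Y_1$ satisfy (12). Replacing $\varepsilon$ by $\varepsilon/d$ changes only the constants. □

REMARK. Let $Z$ be convex and compact. Suppose that the $f_k$ are Lipschitz continuous and strongly quasiconvex, so that for some $\mu>0$

$$f_k\big(\tfrac12(x+x')\big)\le\max\{f_k(x),f_k(x')\}-\mu\|x-x'\|^2 .$$

The problem is hole-free by the remark in Section 2. If $f(x),f(x')\in G_I$, the midpoint cannot improve $f(x)$ in all criteria of $I$. Hence $\mu\|x-x'\|^2\le\|f_I(x)-f_I(x')\|$, and (12) holds with $\alpha=1/2$ and some $\Lambda$. For three such criteria, $O(\varepsilon^{-2})$ scalar problems therefore suffice. This is the order needed merely to cover a surface.

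## 5. Some Examples

EXAMPLE 5.1 (*each homological condition of Corollary 3.3 is needed*). Fix $I_0\subseteq D$ with $|I_0|\ge2$ and $0<c<1/|I_0|$. Put

$$R:=\{x\in\Delta\mid x_k>c\text{ for all }k\in I_0\},\qquad Y:=-(\Delta\setminus R).$$

Let $x\in\Delta\setminus R$, say $x_k\le c$ with $k\in I_0$. Move the mass of $x$ outside $I$ to one component in $I$, different from $k$ if possible. The result lies in $\Delta_I\setminus R$. Hence $F_I=-(\Delta_I\setminus R)$ for all $I$, and there are no ties.

If $I_0\not\subseteq I$, the set $\Delta_I\setminus R$ is all of $\Delta_I$. If $I_0\subsetneq I$, it is star-shaped about any $e_j$ with $j\in I\setminus I_0$. For $I=I_0$ it has the homotopy type of the sphere $S^{|I_0|-2}$. So exactly the condition for $I_0$ fails. If $|I_0|\ge3$, all $N_I$ are connected although the problem is not hole-free.

EXAMPLE 5.2 (*with ties, the conditions with $J\ne I$ are needed*). Let

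$$Y:=\{(t,\,1-t,\,t(1-t))\mid0\le t\le1\}.$$

Then $N$ and $N_{\{1,2\}}$ are arcs, and all other $N_I$ are points. So all $N_I$ are contractible. However, $p=(\frac34,\frac34,\frac3{16})$ lies in $B_D$, and $OP(p)$ has the two optimal outcomes with $t=\frac14$ and $t=\frac34$. Accordingly, $N_{D,\{1,3\}}(\eta)$ is given by $t(1-t)<\eta$ and is disconnected for $\eta\le\frac14$.

EXAMPLE 5.3 (*one cannot pass to $\eta=0$ in (4)*). Let $Y$ be the convex hull of the circle $\{y_1^2+y_2^2=1,\ y_3=1\}$ and the point $u=(-2^{-1/2},-2^{-1/2},0)$. This problem is convex, hence hole-free. The set $\{y\in N\mid M_{\{1,2\}}(y)=0\}$ consists of $u$ and a quarter of the circle with the point above $u$ removed. It is disconnected.

EXAMPLE 5.4 (*with holes, no procedure achieves high accuracy*). Let $d\ge3$, and put

$$b(t):=\frac{q}{2d}+t(e_1-e_2)\quad\text{for }|t|\le\frac1{4d},$$

$$X:=\{x\in\Delta\mid\text{there is no }t\text{ with }x>b(t)\}.$$

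Run a procedure on the compact set $Y=-X$. For each of its finitely many scalar problems, put $z^j:=p^j+u_j(v^j)q^j$. An outcome is optimal iff it is $\le z^j$, and no outcome is $<z^j$.

For each $j$, at most one $t$ satisfies $-b(t)\le z^j$. Indeed, if $t<t'$ both did, then

$$x:=b\Big(\frac{t+t'}2\Big)+\frac1{2(d-2)}\sum_{k\ge3}e_k\in\Delta$$

would satisfy $-x<z^j$. But $x\in X$, because $x_1+x_2=1/d$, while $x>b(s)$ forces $x_1+x_2>1/d$.

Hence there are $t$ and $0<\sigma\le1/(4d)$ such that $x^*:=b(t)+\sigma q$ satisfies $-x^*\not\le z^j$ for all $j$. Add the outcome $-x^*$ to $Y$. It is efficient, by the definition of $X$. It dominates no other outcome, since the components of $x^*$ sum to at most $3/4$. So all answers remain valid, and they all have distance at least $1/(4d)$ from $-x^*$.

For both outcome sets we have $G_I=-\Delta_I$ for $I\ne D$, so (9) holds with $\delta=\varepsilon$ for every $\varepsilon$. Without hole-freeness, therefore, no procedure can guarantee accuracy better than $1/(4d)$, even under the strongest form of (9).

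## References

1. J. Benoist (1998), Connectedness of the Efficient Set for Strictly Quasiconcave Sets, *Journal of Optimization Theory and Applications* **96**, 627–654.
2. J. Benoist (2001), Contractibility of the Efficient Set in Strictly Quasiconcave Vector Maximization, *Journal of Optimization Theory and Applications* **110**, 325–336.
3. J. Benoist (2003), Contractibility of Efficient Frontier of Simply Shaded Sets, *Journal of Global Optimization* **25**, 321–335.
4. J. Benoist and N. Popovici (2001), Contractibility of the Efficient Frontier of Three-Dimensional Simply-Shaded Sets, *Journal of Optimization Theory and Applications* **111**, 81–116.
5. G. Eichfelder (2008), *Adaptive Scalarization Methods in Multiobjective Optimization*, Springer-Verlag, Berlin.
6. B. Gebken, S. Peitz and M. Dellnitz (2018), On the Hierarchical Structure of Pareto Critical Sets, arXiv:1803.06864.
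7. N. Hamada (2017), Simple Problems: The Simplicial Gluing Structure of Pareto Sets and Pareto Fronts, in: *GECCO '17 Companion*, ACM; arXiv:1709.10377.
8. S. Helbig (1994), On a Constructive Approximation of the Efficient Outcomes in Bicriterion Vector Optimization, *Journal of Global Optimization* **5**, 35–48.
9. C. D. Horvath (1991), Contractibility and Generalized Convexity, *Journal of Mathematical Analysis and Applications* **156**, 341–357.
10. B. Knaster, C. Kuratowski and S. Mazurkiewicz (1929), Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, *Fundamenta Mathematicae* **14**, 132–137.
11. T. J. Lowe, J.-F. Thisse, J. E. Ward and R. E. Wendell (1984), On Efficient Solutions to Multiple Objective Mathematical Programs, *Management Science* **30**, 1346–1349.
12. Y. Mizota, N. Hamada and S. Ichiki (2021), All Unconstrained Strongly Convex Problems Are Weakly Simplicial, arXiv:2106.12704.
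13. D. Mueller-Gritschneder, H. Graeb and U. Schlichtmann (2009), A Successive Approach to Compute the Bounded Pareto Front of Practical Multiobjective Optimization Problems, *SIAM Journal on Optimization* **20**, 915–934.
14. J. R. Munkres (1984), *Elements of Algebraic Topology*, Addison-Wesley, Menlo Park.
15. C. H. Papadimitriou and M. Yannakakis (2000), On the Approximability of Trade-offs and Optimal Access of Web Sources, in: *Proceedings of the 41st Annual Symposium on Foundations of Computer Science*, 86–92.
16. A. Pascoletti and P. Serafini (1984), Scalarizing Vector Optimization Problems, *Journal of Optimization Theory and Applications* **42**, 499–524.
17. N. Popovici (2005), Pareto Reducible Multicriteria Optimization Problems, *Optimization* **54**, 253–263.
18. S. Sayın (2000), Measuring the Quality of Discrete Representations of Efficient Sets in Multiple Objective Mathematical Programming, *Mathematical Programming* **87**, 543–560.
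19. S. Schaible (1983), Bicriteria Quasiconcave Programs, *Cahiers du Centre d'Etudes de Recherche Opérationnelle* **25**, 93–101.
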